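\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{L\'evy Flights, Separable Potentials and the Cost of Non-local Search in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the search time of annealed isotropic L\'evy flights in a potential $\sum_{i=1}^dV(x_i)$, where $V$ has several wells, its global minimum is unique, and $V'(x)-x$ is bounded. The search starts with a fixed fraction of the coordinates in false wells. The stability index and the jump intensity may depend on the whole past, provided that the index stays away from $0$ and $2$ and the intensity is bounded. Reaching the deepest well then takes time at least $\exp(d^{\kappa-o(1)})$, with an explicit $\kappa=\kappa(V)>0$, whereas Gaussian noise needs polynomial time. For two parabolic wells of equal curvature, $\kappa$ is the ratio of their depths and the exponent is sharp. In this example, if the index may rise to $2-d^{-\beta}$, the optimal time is $\exp(d^{\kappa-\beta+o(1)})$ for $\beta<\kappa$ and polynomial for $\beta>\kappa$.
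\end{abstract}

\section{Introduction}

Let a particle follow the gradient flow of a multi-well potential $U$ on $\R^d$, perturbed by noise. We ask how soon it can be brought into the deepest well. Brownian noise with a slowly decreasing temperature gives the classical simulated annealing \cite{GH86,CHS87}. Szu and Hartley \cite{SH87} proposed heavy-tailed moves as a faster alternative. In a fixed dimension there is a good reason for this: under small stable noise, the exit time from a well is only a power of the inverse amplitude, see \cite{IP06} and, for a general theory, \cite{WR23}.

Pavlyukevich \cite{Pav07} turned this effect into a method of global optimisation. He lets the stability index $\alpha(x)\in(0,2)$ depend on the energy $U(x)$ and cools at a polynomial rate $t^{-\theta}$, so that only the deepest well can trap the particle. His argument is one-dimensional, and for $d>1$ he uses isotropic flights. He asks which pair $\alpha(\cdot)$, $\theta$ makes the search fastest, and singles out as favourable those landscapes in which the deepest well is also the largest.

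Doubts about isotropic heavy tails in high dimension have come from evolutionary computation. Rudolph \cite{Rud97} found that spherical Cauchy mutations do not improve the order of local convergence. The work closest to ours is that of Hansen et al.\ \cite{HGAK06}, who observed that long isotropic steps rarely give a better point, and that on Rastrigin's function isotropic Cauchy and Gaussian mutations perform about equally. These algorithms select among trial points and use no gradient. For gradient dynamics, upper bounds are known with independent stable coordinates \cite{NSR19} and with energy-dependent Gaussian noise \cite{ERY22}. We know of no lower bound in terms of $d$ for the method of \cite{Pav07}.

In this paper we prove a lower bound which is uniform in the choice of the index and the temperature. We consider sums of $d$ copies of a one-dimensional multi-well potential $V$ with $V'(x)-x$ bounded, and start with a fraction of the coordinates in false wells. Gaussian noise finds the deepest well in polynomial time (Section~\ref{s:gauss}). Isotropic flights of bounded intensity, with an index in a compact subset of $(0,2)$, need time $\exp(d^{\kappa-o(1)})$, even under a controller who knows $U$ and sees the whole path (Sections~\ref{s:model}--\ref{s:proof}). The reason is that a big jump disturbs all coordinates at once. Repairing them takes a long series of moderate jumps, and the index cannot prevent another big jump in the meantime.

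In Section~\ref{s:example} we show that the exponent is sharp when $V$ consists of two parabolas of equal curvature. There the deepest well is also the widest. If one parabola is twice as deep as the other, Gaussian noise needs time at most $d^{1+o(1)}$ and the best L\'evy search needs $\exp(d^{1/2+o(1)})$. For these potentials we also determine, up to a factor $d^{o(1)}$, how close to $2$ the index must come for the time to be polynomial. All results concern continuous time and the limit $d\to\infty$. They do not conflict with convergence in a fixed dimension.

\section{Separable potentials. Results on the Gaussian search\label{s:gauss}}

Throughout the paper
\begin{equation}
U(x)=\sum_{i=1}^dV(x_i),\qquad V'(x)=x-f(x),\qquad f\text{ bounded},
\end{equation}
where $V$ is locally Lipschitz and does not depend on $d$. We assume that $V$ has finitely many local extrema, among them at least two minima, that $f$ is continuous except possibly at the local maxima, and that $V'$ vanishes only at extrema. The global minimum $M$ is unique. Rastrigin's function $V(x)=\frac12(x^2-10\cos2\pi x)$ is an example.

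Let $\Omega$ be the well of $M$, i.e.\ the open interval bounded by the adjacent maxima or by $\pm\infty$. After a reflection and a shift, the left end of $\Omega$ is $0$. Let $m<0$ be the neighbouring minimum, so that $V'>0$ on $(m,0)$. The target of the search is $\Omega^d$, the deepest well of $U$. From there the gradient flow leads to the ground state.

We fix $R,q>0$ and consider initial points $y$ such that
\begin{equation}\label{eq:start}
y\in[-R,R]^d,\qquad \#\{i:y_i\le m\}\ge qd .
\end{equation}
If $R>|m|$ and $q$ is small, a uniformly random point of the cube satisfies \eqref{eq:start} with high probability. Here and below this phrase means with probability tending to $1$ as $d\to\infty$. The constants $c,C>0$ do not depend on $d$, estimates are meant for large $d$, and $G$ is a standard normal variable.

The following standard consequence of the spectral gap serves as a benchmark. Set
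\[
g=\inf_{x\notin\Omega}V(x)-V(M),\qquad D=\sup\{V(x)-V(z): x\text{ lies between }z\text{ and }M\}.
\]

\begin{proposition}\label{p:gauss}
Let $\eps>0$ and $dX=-\nabla U(X)\,dt+\sigma\,dW$, where $W$ is a Brownian motion, $X(0)=y$ and $\sigma^2=2g/((1+\eps)\ln d)$. At time $t=d^{(1+2\eps)D/g}$ we have $X(t)\in\Omega^d$ with high probability.
\end{proposition}

\begin{proof}
Each coordinate is reversible with respect to the probability density $\pi\propto e^{-2V/\sigma^2}$, and $\pi(\Omega^c)\le d^{-1-\eps+o(1)}$. Muckenhoupt's inequality \cite{Muc72} states that
\[
\int_M^\infty(\psi-\psi(M))^2\pi\le4B\int_M^\infty(\psi')^2\pi,\qquad B=\sup_{x>M}\int_x^\infty\pi\int_M^x\frac1\pi ,
\]
and likewise on $(-\infty,M)$. For $\sigma=1$ the constant $B$ is finite, since $V'(x)=x+\mathcal O(1)$. Writing the product as a double integral, we get $B\le Ce^{2D/\sigma^2}$ for $\sigma\le1$. Hence the spectral gap satisfies $\lambda_1\ge c\sigma^2d^{-(1+\eps)D/g}$.

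A one-dimensional diffusion is stochastically monotone in its initial point. Comparing with the initial law $\pi(\,\cdot\,|(-\infty,-R])$, we obtain
\[
\P(X_i(t)\le0)\le\pi((-\infty,0])+e^{-\lambda_1t}\,\pi((-\infty,-R])^{-1/2}=o(1/d),
\]
because $\pi((-\infty,-R])\ge d^{-C}$. The right end of $\Omega$, if finite, is treated in the same way. It remains to sum over $i$.
\end{proof}

Separable potentials, rotated to hide their structure, are also used as test problems in \cite{LZW23,H25}. Since our noise is isotropic, a rotation changes none of our results. The exponential bound of \cite{H25} for fixed-temperature Langevin dynamics concerns a more demanding target, namely a nearly minimal energy at the running temperature.

\section{L\'evy flights with controlled index and temperature\label{s:model}}

An isotropic flight of index $\alpha$ at temperature $\sigma$ has the jump measure $\sigma^\alpha|z|^{-d-\alpha}dz$. As in \cite{Pav07}, we regard it as a mixture of Gaussian laws (see \cite[\S30]{Sat99}). If $\varphi_s$ is the density of $N(0,sI_d)$, then
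\begin{equation}\label{eq:mix}
\frac{\sigma^\alpha}{|z|^{d+\alpha}}=r\int_0^\infty\varphi_s(z)\frac{ds}{s^{1+\alpha/2}},\qquad r=\frac{\pi^{d/2}\,\sigma^\alpha}{2^{\alpha/2}\,\Gamma(\frac{d+\alpha}2)} .
\end{equation}
We call $s$ the \emph{variance} of the jump and $r$ the \emph{intensity}. We use $r$ in place of $\sigma$, because the law of one coordinate then does not depend on $d$. Note that $\sigma\le1$ implies $r\le1$ for large $d$.

A \emph{control} is a pair of predictable processes $\alpha_t\in(0,2)$, $r_t\ge0$ on a filtered probability space. The space carries a point process of jumps $(t,s,z)$ with the compensator
\begin{equation}\label{eq:comp}
r_t\,s^{-1-\alpha_t/2}\varphi_s(z)\,dt\,ds\,dz .
\end{equation}
Let $H(t)$ be the sum of the jumps $z$ up to time $t$, the small ones being summed as a martingale. The search process is any adapted c\`adl\`ag solution of
\begin{equation}\label{eq:Y}
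Y(t)=y-\int_0^t\nabla U(Y(u))\,du+H(t),
\end{equation}
and its \emph{search time} is $\tau=\inf\{t:Y(t)\in\Omega^d\}$. Uniqueness is not required. The stable-like processes of \cite{Pav07} correspond to $\alpha_t=\alpha(Y(t-))$ and $\sigma_t=(\lambda+t)^{-\theta}$. To bring such a process into the form \eqref{eq:comp}, one attaches to each jump a variance drawn from its conditional law in the mixture \eqref{eq:mix}.

Variation of constants gives, coordinatewise,
\begin{equation}\label{eq:voc}
Y(t)=e^{-t}y+\int_0^te^{-(t-u)}f(Y(u))\,du+\int_0^te^{-(t-u)}dH(u).
\end{equation}
The last term equals $H(t)-\int_0^te^{-(t-u)}H(u)\,du$. Thus a part of the noise which stays bounded by $\eta$ contributes at most $2\eta$ to it.

The potential enters our estimate through two lengths and their ratio:
\begin{equation}\label{eq:kappa}
\begin{gathered}
a=\sup\{x>0:\ f\le w\text{ on }[w-x,w+x]\text{ for some }w\in(m,-x)\},\\
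b=\sup f,\qquad \kappa=a^2/b^2 .
\end{gathered}
\end{equation}
We have $a>0$, since $f$ is continuous and $f(w)<w$ on $(m,0)$. Also $b\ge f(M)=M>0$. Integrating $V'$ over $[w,w+x]$ and over $[0,M]$, we find $a^2/2\le V(0)-V(m)<V(0)-V(M)\le b^2/2$. Hence $0<\kappa<1$.

\begin{theorem}\label{t:lower}
Let $\beta,\gamma,\eps>0$, $\beta+\gamma<\kappa$ and $T=\exp(d^\gamma)$. Suppose that \eqref{eq:start} holds and that
\begin{equation}\label{eq:control}
1/T\le\alpha_t\le2-d^{-\beta},\qquad 0\le r_t\le T .
\end{equation}
Then with high probability, uniformly over such controls, $Y(t)$ has at least
\begin{equation}\label{eq:count}
d^{\,1-(\beta+\gamma)(1/\kappa-1)-\eps}
\end{equation}
negative coordinates at every time $t\le T$. In particular, $\P(\tau<T)\to0$.
\end{theorem}

If the index stays in a fixed compact subset of $(0,2)$ and the intensity is bounded, then $\beta$ can be taken arbitrarily small. In this case $\tau\ge\exp(d^\gamma)$ with high probability for every $\gamma<\kappa$.

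\section{One-coordinate dynamics. Trapping in a false well\label{s:one}}

We first describe two ways in which a coordinate remains negative. It may start deep in a false well and meet only moderate noise. Or it may be pushed just across $0$ and then be left alone for a while.

\begin{lemma}\label{l:det}
For every $\zeta\in(0,a)$ there are $\eta_0\in(0,\zeta]$ and $K_0>0$ with the following property. Let $w$ be absolutely continuous on $[0,t]$, with $w'=f(w+z)-w$ a.e., where $z$ is measurable and $|z|\le a-\zeta$. Suppose that either
\begin{itemize}
\item[(i)] $w(0)\le m$, or
\item[(ii)] $w(0)\le-\zeta$, and $|z(u)|\le\eta_0$ for $u\le K_0\wedge t$.
\end{itemize}
Then $w+z<0$ on $[0,t]$.
\end{lemma}

\begin{proof}
Choose $x>a-\zeta$ and $w_0\in(m,-x)$ with $f\le w_0$ on $[w_0-x,w_0+x]$. If $w_0\le w\le w_0+x-a+\zeta$, then $w+z$ lies in this interval and $w'\le0$. So once $w\le w_0$, this inequality persists, and $w+z<w_0+x<0$. This settles (i), and also (ii) if $w(0)\le w_0$.

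If $w_0<-\zeta$, let $\mu>0$ be the minimum of $V'$ on $[(m+w_0)/2,-\zeta/4]$, and put $\eta_0=\min\{\mu/2,\zeta/4,(w_0-m)/2\}$. For $w\in[w_0,-\zeta/2]$ and $|z|\le\eta_0$ we have $w+z<0$ and $w'=z-V'(w+z)\le-\mu/2$. Hence in the remaining case $w$ descends to $w_0$ before the time $K_0=2|m|/\mu$.
\end{proof}

Next we estimate the probability of these two scenarios when the noise arrives in small Gaussian portions, with prescribed damping in between. A \emph{profile} is a sequence $\omega_1,\dots,\omega_k\in(0,1]$, $k\ge0$. Let $\xi_1,\xi_2,\dots$ be independent $N(0,\delta)$ variables. For $0\le j\le l\le k$ set
\begin{equation}\label{eq:Z}
\Pi_{j,l}=\omega_{j+1}\cdots\omega_l,\qquad Z_{j,l}=\sum_{j<i\le l}\Pi_{i,l}\,\xi_i,\qquad Z_l=Z_{0,l}.
\end{equation}
Then $Z_l=\Pi_{j,l}Z_j+Z_{j,l}$. Given positive numbers $a_1<b_1$, $\eta$ and $K$, let $l_j$ be the last index $l$ with $\Pi_{j,l}\ge e^{-K}$, and define the events
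\begin{equation}\label{eq:E}
\begin{aligned}
F_j&=\{|Z_{j,l}|\le a_1\text{ for }j<l\le k,\text{ and }|Z_{j,l}|\le\eta\text{ for }j<l\le l_j\},\\
\mathcal E&=\{|Z_l|\le a_1\text{ for all }l\le k\}\ \cup\ \bigcup_{j=1}^k\big(\{Z_j\le-b_1\}\cap F_j\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{l:gauss}
Let $\chi>b_1^2/a_1^2$ and $e^{-K}<(b_1-a_1)/(2b_1)$. There is $c>0$ such that for all $\delta\in(0,1]$, all $n\ge1$ and all profiles of length $k\le n$,
\[
\P(\mathcal E)\ge c\,\delta\,n^{1-\chi}.
\]
\end{lemma}

\begin{proof}
Let $v_l=\E Z_l^2$ and $p_l=\exp(-a_1^2/2v_l)$. Since $\E Z_{j,l}^2\le v_l$, we have $\P(|Z_{j,l}|>a_1)\le p_l$. Fix $\eps_0\in(0,1/4]$ so small that $\bar v=a_1^2/(2\ln(1/\eps_0))$ satisfies $e^{4K}\bar v\le\eta^2/4$. Note that $\bar v\le b_1^2$.

If $\sum_lp_l\le\eps_0$, the first event in $\mathcal E$ has probability at least $3/4$. Otherwise let $j_*$ be the largest index with $\sum_{l\ge j_*}p_l>\eps_0$. Then $\sum_{l>j_*}p_l\le\eps_0$, and so $v_l\le\bar v$ for $l>j_*$.

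Let $j\ge j_*$. If $l_j>j$, then $\bar v\ge v_{l_j}\ge(l_j-j)\delta e^{-2K}$. Thus in all cases
\begin{equation}\label{eq:window}
l_j-j\le e^{2K}\bar v/\delta .
\end{equation}
The sequence $Z_{j,l}/\Pi_{j,l}=\sum_{j<i\le l}\xi_i/\Pi_{j,i}$, $j\le l\le l_j$, is a martingale of variance at most $e^{4K}\bar v$. Kolmogorov's inequality gives $\P(F_j)\ge1-\eps_0-1/4\ge1/2$.

The event $A_j=\{-b_1-\sqrt{v_j}\le Z_j\le-b_1\}$ is independent of $F_j$. With $x=b_1/\sqrt{v_j}$,
\[
\P(A_j)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge c\exp\Big(-\chi\frac{a_1^2}{b_1^2}\,\frac{x^2}2\Big)=c\,p_j^\chi .
\]
By H\"older's inequality,
\begin{equation}\label{eq:sum}
\sum_{j\ge j_*}\P(A_j\cap F_j)\ge\frac c2\sum_{j\ge j_*}p_j^\chi\ge\frac c2\,\eps_0^\chi\,n^{1-\chi}.
\end{equation}

It remains to bound the overlap. If $A_j\cap F_j$ occurs for some $j>j_*$, then $Z_j\ge-2b_1$. For $l>l_j$ this gives $Z_l\ge-2b_1e^{-K}-a_1>-b_1$, so that $A_l$ fails. Applying this to the first such $j$ and using \eqref{eq:window}, we see that at most $2+e^{2K}\bar v/\delta\le C/\delta$ of the events in \eqref{eq:sum} occur together. Their union lies in $\mathcal E$, and the lemma follows.
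\end{proof}

\section{Non-local search in high dimension\label{s:proof}}

We now prove Theorem~\ref{t:lower}. Choose $\nu>\beta+\gamma$ close to $\beta+\gamma$, $\chi>1/\kappa$ close to $1/\kappa$, and a small $\iota>0$, such that
\begin{equation}\label{eq:par}
\chi(\nu+\iota)+2\iota<1,\qquad \iota+(\chi-1)(\nu+\iota)<(\beta+\gamma)(1/\kappa-1)+\eps .
\end{equation}
Take $\zeta>0$ so small that $a_1=a-2\zeta>0$ and $b_1=b+2\zeta$ satisfy $b_1^2/a_1^2<\chi$. With $\eta_0$ and $K_0$ from Lemma~\ref{l:det}, put $\eta=\eta_0/8$ and take $K\ge K_0$ large enough for Lemma~\ref{l:gauss}. Finally, let
\[
\delta=d^{-\iota},\qquad n=\lceil d^{\nu+\iota}\rceil\le d,\qquad s_0=e^{-d^2}.
\]
We call a jump \emph{tiny} if $s<s_0$, \emph{moderate} if $s_0\le s<1$, and \emph{big} if $s\ge1$. Let $t_1<t_2<\cdots$ be the times of the big jumps, and $t_0=0$.

\subsection{Brownian motions hidden in the noise\label{ss:bm}}

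The jumps which are not tiny have a bounded rate, so they can be listed in order. By \eqref{eq:comp}, given the past and the time and variance $s$ of the next such jump, its value $z$ has the law $N(0,sI_d)$. Join $0$ to $z$ by an independent Brownian bridge of duration $s$. This gives a Brownian path whose duration is known when it starts.

Concatenate these paths for all such jumps after a stopping time. If the jumps run out, continue with an independent Brownian motion. By induction on the number of pieces and the Markov property, the result is a standard $d$-dimensional Brownian motion, independent of the past at the stopping time. The same is true if a jump at time $t$ is first multiplied by $e^t$ and its duration by $e^{2t}$. The durations may depend on the earlier part of this Brownian motion, and we never assume that they do not.

\subsection{The effect of big jumps}

\begin{lemma}\label{l:big}
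There is $q'>0$ such that the following statements hold with high probability.
\begin{itemize}
\item[(a)] The sum $H^0(t)$ of the tiny jumps satisfies $|H^0(t)|\le\eta$ on $[0,T]$.
\item[(b)] There are at most $T^4$ big jumps in $[0,T]$.
\item[(c)] For each $k$, the moderate jumps in $(t_k,t_{k+1})\cap[0,T]$ have total variance at most $d^\nu$.
\item[(d)] For each $t_k\le T$, at least $q'd$ coordinates of $Y(t_k)$ are at most $m$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:control}, $\E|H^0(T)|^2\le2d^{1+\beta}T^2\exp(-d^{2-\beta}/2)\to0$, and Doob's inequality gives (a). Big jumps have the rate $2r_t/\alpha_t\le2T^2$, and Markov's inequality gives (b).

(c) Let $S(t)$ be the total variance of the moderate jumps in $(t_k,t]$, and let $\mu=d^{-\beta}/4$. For every index allowed by \eqref{eq:control},
\begin{equation}\label{eq:ratio}
\int_0^1(e^{\mu s}-1)\frac{ds}{s^{1+\alpha/2}}\le\frac{4\mu}{2-\alpha}\le1\le\int_1^\infty\frac{ds}{s^{1+\alpha/2}} .
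\end{equation}
Hence $e^{\mu S(t)}\mathbb I\{t<t_{k+1}\}$, $t\ge t_k$, is a supermartingale under any such control. It reaches $\exp(\mu d^\nu)$ with probability at most $\exp(-d^{\nu-\beta}/4)$. Since $\nu-\beta>\gamma$, we can sum over $k\le T^4$.

(d) For $k=0$ this is \eqref{eq:start}. By Section~\ref{ss:bm}, the moderate and big jumps contribute $e^{-t}B(\Lambda(t))$ to \eqref{eq:voc}. Here $B$ is a Brownian motion, and $\Lambda(t)$ is the sum of $e^{2u}s$ over these jumps $(u,s,z)$ with $u\le t$. The expected number of jumps in $[0,T]$ with $s>e^{T^2}$ is at most $2T^3e^{-T/2}$. Together with (b) and (c), this shows that with high probability
\[
\Lambda(t)\in\{0\}\cup[s_0,e^{2T^2}]\qquad\text{for all }t\le T .
\]
Cover $[s_0,e^{2T^2}]$ by at most $4T^2$ intervals $[x,2x]$. By the arcsine law, a coordinate of $B$ is negative throughout such an interval with probability $1/4$. By Hoeffding's inequality, fewer than $d/8$ coordinates do so with probability at most $e^{-d/32}$. As $T^2e^{-d/32}\to0$, formula \eqref{eq:voc} and (a) show that, with high probability, at every $t\le T$ at least $d/8$ coordinates of $Y(t-)$ are at most $R'=\max\{R,b\}+2\eta$.

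Given the past and its variance $s\ge1$, a big jump sends these coordinates below $m$ independently, each with probability at least $p=\P(G\le m-R')>0$. Fewer than $pd/16$ of them are sent there with probability at most $e^{-pd/64}$. We sum over $k\le T^4$ and take $q'=\min\{q,p/16\}$.
\end{proof}

\subsection{The search between two big jumps}

Fix $k\le T^4$ and condition on the past at $t_k$. Suppose that $t_k\le T$ and that the set $I=\{i:Y_i(t_k)\le m\}$ has at least $q'd$ elements. Let $W$ be the Brownian motion obtained by concatenating the jumps after $t_k$.

We deal with the feedback by a union bound over all profiles which the control could produce. Let $\mathcal P$ be the set of profiles of length at most $n$ whose entries are multiples of $d^{-3}$. Then $\#\mathcal P\le2d^{3n}$. We call a coordinate $i\in I$ \emph{trapped} for a given profile if the event \eqref{eq:E} occurs for $\xi_l=W_i(l\delta)-W_i((l-1)\delta)$, and if
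\begin{equation}\label{eq:osc}
|W_i(x)-W_i(l\delta)|\le\eta\qquad\text{for }x\in[l\delta,(l+1)\delta],\ 0\le l\le n .
\end{equation}
Condition \eqref{eq:osc} fails with probability at most $4(n+1)e^{-\eta^2/2\delta}$, which is smaller than any power of $1/d$. By Lemma~\ref{l:gauss}, the number of trapped coordinates for a fixed profile is binomial with mean at least $Q=c\,d\,\delta\,n^{1-\chi}$. By \eqref{eq:par}, $Q\ge c\,nd^\iota$, and $Q/2$ exceeds \eqref{eq:count}. Chernoff's bound gives
\begin{equation}\label{eq:union}
\P(\text{some profile in $\mathcal P$ traps fewer than $Q/2$ coordinates})\le2d^{3n}e^{-Q/8}\le e^{-d^\nu}.
\end{equation}
The sum of these bounds over $k\le T^4$ tends to $0$.

The rest of the argument is deterministic. Suppose that (a)--(d) hold and that none of the events in \eqref{eq:union} occurs. Take a time in $[t_k,t_{k+1})\cap[0,T]$. We count time from $t_k$ and denote the chosen instant by $t$. For $u\le t$ let $S(u)\le d^\nu$ be the total variance of the moderate jumps in $(0,u]$. Put
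\[
u_l=\inf\{u\ge0:S(u)\ge l\delta\},\qquad 0\le l\le\lfloor S(t)/\delta\rfloor\le n .
\]
Several of these times may coincide. Round the numbers $e^{-(u_l-u_{l-1})}$ \emph{upwards} to multiples of $d^{-3}$, which gives a profile in $\mathcal P$. We show that every coordinate $i$ trapped for this profile satisfies $Y_i(t)<0$.

By (a) and \eqref{eq:osc}, the noise received by this coordinate during $(0,u]$ differs from $\sum_{l\ge1:u_l\le u}\xi_l$ by at most $3\eta$. Hence \eqref{eq:voc} takes the form
\begin{equation}\label{eq:dec}
Y_i(u)=\Phi(u)+\sum_{l\ge1:\,u_l\le u}e^{-(u-u_l)}\xi_l+h(u),\qquad|h|\le6\eta,
\end{equation}
where $\Phi'=f(Y_i)-\Phi$ and $\Phi(0)\le m$. In particular $\Phi\le b$.

Let $j=0$ if the first event in $\mathcal E$ occurs. Otherwise let $j$ be an index for which $Z_j\le-b_1$ and $F_j$ occurs. On $[u_j,t]$ we split \eqref{eq:dec} as $Y_i=w+z$, where
\[
w(u)=\Phi(u)+\sum_{1\le l\le j}e^{-(u-u_l)}\xi_l,\qquad z(u)=\sum_{l>j:\,u_l\le u}e^{-(u-u_l)}\xi_l+h(u).
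\]
Then $w'=f(w+z)-w$. The rounding changes each product $\Pi_{j,l}$ by at most $nd^{-3}$, and $|\xi_l|\le\eta$. So it changes each sum in \eqref{eq:Z} by at most $n^2d^{-3}\eta\le\eta$. If $l$ is the last index with $u_l\le u$, it follows that
\[
|z(u)|\le|Z_{j,l}|+7\eta\le a_1+7\eta\le a-\zeta .
\]
For $j=0$ we are in case (i) of Lemma~\ref{l:det}. For $j\ge1$ we have $w(u_j)\le b+Z_j+\eta\le-\zeta$. Moreover, $u\le u_j+K$ implies $l\le l_j$, because we rounded upwards, and then $|z(u)|\le8\eta=\eta_0$. This is case (ii).

In both cases $Y_i(t)<0$. So $Y(t)$ has at least $Q/2$ negative coordinates, and Theorem~\ref{t:lower} is proved. \qed

\section{Example: two parabolic wells\label{s:example}}

Fix $\rho>1$ and let
\begin{equation}\label{eq:two}
V(x)=\begin{cases}x^2/2+x,&x\le0,\\ x^2/2-\rho x,&x>0,\end{cases}
\qquad f(x)=\begin{cases}-1,&x\le0,\\ \rho,&x>0.\end{cases}
\end{equation}
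Here $m=-1$, $M=\rho$, $\Omega=(0,\infty)$, $a=1$ and $b=\rho$. Thus $\kappa=\rho^{-2}$ is the ratio of the two depths, and it can be any number in $(0,1)$. By Proposition~\ref{p:gauss}, Gaussian noise needs time at most $d^{\kappa/(1-\kappa)+o(1)}$. Since $f$ is non-decreasing and left-continuous, iterating \eqref{eq:voc} from below gives a solution for any path of the noise. The bounds below hold for every solution.

Let $\eta\in(0,1/10)$ be a new small parameter. Apart from boundedness, we use only that
\begin{equation}\label{eq:f}
f\ge-1\ \text{ on }\R,\qquad f=\rho\ \text{ on }[\eta,\infty).
\end{equation}
We call an interval $[u_0,u_1)$ \emph{quiet} if $|H(u)-H(u_0)|_\infty\le\eta/2$ on it and its length is at least $\ln((|Y(u_0)|_\infty+\rho)/\eta)$. At the end of a quiet interval,
\begin{equation}\label{eq:quiet}
Y_i(u_1-)\ge-1-2\eta\ \text{ for all }i,\qquad Y_i(u_1-)\ge\rho-2\eta\ \text{ if }Y_i(u_0)\ge3\eta .
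\end{equation}
The first inequality follows from \eqref{eq:voc} and $f\ge-1$. For the second, up to and including the first time when $Y_i$ falls below $\eta$, formula \eqref{eq:voc} gives $Y_i(u)\ge\rho+e^{-(u-u_0)}(Y_i(u_0)-\rho)-\eta\ge2\eta$. So there is no such time, and this bound holds on the whole interval.

\subsection{Polynomial cooling attains the exponent}

\begin{theorem}\label{t:cool}
Let $V$ be given by \eqref{eq:two} and $y\in[-R,R]^d$. Fix $\alpha\in(0,2)$ and $\lambda,\theta>0$ with $\alpha\theta<1$. Suppose that $\alpha_t=\alpha$ and $r_t=(\lambda+t)^{-\alpha\theta}$ until the time $\tau$. Then for every $\gamma>\kappa$ we have $\tau\le\exp(d^\gamma)$ with high probability.
\end{theorem}

Up to the dimensional constant in \eqref{eq:mix}, this is the cooling schedule of \cite{Pav07}. The theorem covers the rule of \cite[Section~5.4]{Pav07}, which switches to a larger index on $\{U\le E\}$, if $E$ lies between the two lowest values of $U$ at its local minima. Indeed, $\{U\le E\}\subset\Omega^d$ in that case. Under \eqref{eq:start}, this rule therefore has the search time $\exp(d^{\kappa+o(1)})$. By Theorem~\ref{t:lower}, no control with a bounded intensity and an index in a compact subset of $(0,2)$ has a smaller exponent.

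\begin{proof}
Only the noise before $\tau$ matters, so we may assume that the jumps form a Poisson process with the given parameters at all times. We may also assume $\gamma<1$. Put $T=\exp(d^\gamma)$, and choose $\eta$ and $\nu$ with $(1+\eta)(1+5\eta)^2/(\rho-5\eta)^2<\nu<\gamma$. Let
\[
v=\frac{(\rho-5\eta)^2}{2(1+\eta)\ln d},\qquad N=\lceil d^\nu\ln d\rceil .
\]

A \emph{kick} is a jump $z$ with variance in $[v,(1+\eta)v]$. It is a \emph{gain} for the coordinate $i$ if $z_i\ge1+5\eta$, and a \emph{loss} if $z_i<-(\rho-5\eta)$. Given the variance, a gain has probability at least $d^{-\nu}$ and a loss at most $1/d$. We call a series of $N$ kicks \emph{lucky} if every coordinate has a gain after which it has no loss. For one coordinate this fails with probability at most $(1-d^{-\nu})^N+d^{\nu-1}\le2d^{\nu-1}$. The coordinates are independent given the variances, so the series is lucky with probability at least $\exp(-4d^\nu)$.

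On $[T/2,T]$ we have $r_T\le r_t\le2r_T$. Cut this interval into slots of length $L=1/(r_Td^3)$, and group them into trials of $2N$ slots. There are at least $T^{1-\alpha\theta}$ trials. A trial \emph{succeeds} if
\begin{itemize}
\item each even slot contains exactly one kick, and the odd slots contain none;
\item these kicks are lucky;
\item the sum of all other jumps, counted from the start of the trial, stays within $\eta/4$.
\end{itemize}
The mean number of kicks in a slot lies between $cd^{-3}$ and $Cd^{-3}\ln d$, so the first event has probability at least $d^{-4N}$. The third event is independent of the kicks. Since $\int r_t\,dt\le4d^{-2}$ over a trial, a big jump has probability $\mathcal O(d^{-2})$, and the sum of the remaining jumps has second moment $\mathcal O(d^{-1})$. By Doob's inequality the third event has probability at least $1/2$. Hence the trials succeed independently, each with probability at least $\exp(-d^\nu\ln^3d)$. As $\nu<\gamma$, one of them succeeds with high probability.

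With high probability no jump in $[0,T]$ has variance above $T^{4/\alpha}$. Doob's inequality for the other jumps and \eqref{eq:voc} then give $\sup_{t\le T}|Y(t)|\le T^C$ with high probability. Since $L/\ln T\to\infty$, in a successful trial the intervals before and between the kicks are quiet. By \eqref{eq:quiet}, a coordinate is at least $3\eta$ just after a gain, and again after each further kick which is not a loss. So $Y\in\Omega^d$ after the last kick.
\end{proof}

\subsection{Nearly Gaussian flights}

The dependence on $\beta$ in Theorem~\ref{t:lower} is sharp as well. The control which shows this watches the individual coordinates, and is not meant as a practical algorithm.

\begin{theorem}\label{t:near}
Let $V$ be given by \eqref{eq:two}, $y\in[-R,R]^d$, $\beta,\eps>0$ and $\alpha_t\equiv2-d^{-\beta}$. There is a predictable intensity $r_t\in[0,1]$ such that, with high probability,
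\[
\tau\le\exp(d^{\kappa-\beta+\eps})\ \text{ if }\beta\le\kappa,\qquad \tau\le d^{\kappa+\eps}\ \text{ if }\beta>\kappa .
\]
\end{theorem}

\begin{proof}
Choose $\nu\in(\kappa,1)$ and $\iota>0$ with $\nu+\iota<\kappa+\eps/2$. If $\beta>\kappa$, require also $\nu+\iota<\beta$. Choose $\eta$ and define $v$ so that
\[
\frac{e^{4\eta}(1+\eta)(1+5\eta)^2}{(1-\eta)(\rho-6\eta)^2}<\nu,\qquad v=\frac{(\rho-6\eta)^2}{2e^{2\eta}(1+\eta)\ln(2d)} .
\]

The control alternates pauses and pulses. A pause has $r_t=0$ and lasts just long enough to be quiet. A coordinate is \emph{settled} if it is at least $\rho-2\eta$ at the end of the pause. The following pulse has $r_t=vd^{-\beta}/(2\eta)$ and lasts for the time $\eta$, but it is interrupted as soon as a settled coordinate falls below $4\eta$. We give each pulse an independent Poisson noise on $[0,\eta]$, and use only the part up to the interruption.

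We call this noise \emph{regular} if no jump has variance above $d^{-\iota}$, which has probability at least $\exp(-d^{\iota-\beta})$. Condition on regularity. The probability that some jump has a coordinate of size above $\eta$ is at most
\[
d\int_0^{d^{-\iota}}e^{-\eta^2/2s}s^{-2}\,ds=2d\eta^{-2}\exp(-\eta^2d^\iota/2).
\]
Outside this event, the settled coordinates end the pulse at $3\eta$ or above. By \eqref{eq:quiet} they are settled again at the next pulse.

The total variance $S$ of the noise has mean $v(1+o(1))$, and $\operatorname{Var}S\le d^{-\iota}\E S$. Thus $|S/v-1|\le\eta$ with high probability. Fix the times and variances of the jumps with this property, and let $Z(u)=\int_0^ue^{-(u-x)}dH(x)$ be computed from the uninterrupted noise. The coordinates of $e^uZ(u)$ are independent Gaussian martingales of variance at most $e^{2\eta}(1+\eta)v$. An interruption requires $Z_j(u)\le-(\rho-6\eta)$ for some settled $j$ and some $u$. By the choice of $v$, this has probability at most $1/2$.

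Independently of that event, a given unsettled coordinate $i$ has $Z_i(\eta)\ge1+5\eta$ with probability at least
\[
\P\big(e^{-\eta}\sqrt{(1-\eta)v}\,G\ge1+5\eta\big)\ge3d^{-\nu}.
\]
If this happens and there is no interruption, then $Y_i\ge3\eta$ at the end of the pulse, by \eqref{eq:voc} and \eqref{eq:quiet}. Hence a regular pulse settles the coordinate $i$ with probability at least $d^{-\nu}$.

It follows that $N=\lceil2d^\nu\ln d\rceil$ consecutive regular pulses settle all coordinates with high probability, uniformly in the initial state. So a run of $N$ pulses reaches $\Omega^d$ with conditional probability at least $(1-o(1))\exp(-Nd^{\iota-\beta})$. If $\beta>\kappa$, the first run suffices with high probability. If $\beta\le\kappa$, the first $\lfloor\exp(d^{\kappa-\beta+\eps/2})\rfloor$ pulses suffice.

It remains to bound the pauses. During the first $n\ge d$ pulses, a jump with variance above $n^4$ has probability at most $2/n$, and the sum of the other jumps has second moment at most $2d^{1+\beta}n^3$. By Doob's inequality and \eqref{eq:voc}, with high probability $|Y|\le n^C$ throughout. Each pause then lasts at most $C\ln n$, and both bounds follow.
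\end{proof}

The corner of $V$ at $0$ is not essential. Replace $f$ on $(-\eta,\eta)$ by a smooth non-decreasing function, so that $V'$ still vanishes only at $-1$, $0$ and $\rho$. Then \eqref{eq:f} holds, $a\ge1-\eta$ and $b=\rho$. Thus for smooth double wells the lower and upper exponents can both be brought arbitrarily close to those of \eqref{eq:two}.

\section{Conclusion and discussion}

For the separable potentials considered here, a variable stability index which stays away from $0$ and $2$ does not make isotropic L\'evy flights competitive with Gaussian noise in high dimension. The obstacle is inequality \eqref{eq:ratio}. The temperature multiplies both of its sides by the same factor, and the index can make big jumps rare relative to the moderate ones only by approaching $2$.

For two parabolic wells this answers the optimisation question of \cite{Pav07} at the level of the exponent. Under \eqref{eq:start}, the best search time is $\exp(d^{\kappa+o(1)})$, and the original threshold rule, with the intensity normalised as in Theorem~\ref{t:cool}, already attains it. If the index may rise to $2-d^{-\beta}$, the best time is $\exp(d^{\kappa-\beta+o(1)})$ for $\beta<\kappa$ and polynomial for $\beta>\kappa$.

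Several questions remain. For a general $V$ we do not claim that the exponent \eqref{eq:kappa} is optimal. The proof of Lemma~\ref{l:big}(d) uses that the force is linear up to a bounded term, so a fixed $V$ with the faster growth assumed in \cite{Pav07} is not covered. We have also not treated the Euler scheme, or flights with independent coordinates, for which a big jump disturbs only one coordinate.

\end{document}
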